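# Existence of consistent finite-rank autoregressive predictors in abstract Banach spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Component-wise predictors of an ARB(1) process apply an estimated finite-rank operator to the last observation. This work determines, in any real separable Banach space, the stable autocorrelation operators $\rho$ for which a finite-rank predictor can be consistent whatever the law of the iid, centred, square-integrable innovations. For stationary processes, consistency in probability is attainable exactly when $\rho$ is a limit in measure of finite-rank operators under every probability law. Mean-square consistency is attainable exactly when $\rho$ is a pointwise limit of a sequence of such operators. For compactly supported innovations, when randomized estimators are allowed and both the stationary and the zero initial value must be covered, strong consistency is equivalent to a randomized bounded approximation condition. The three conditions are distinct. In each case one estimator, depending only on the space, succeeds for every $\rho$ that meets the condition. Estimators whose range is spanned by the sample, such as those based on Kuelbs' lemma, can be consistent in probability for all stationary processes, degenerate covariances included, if and only if every closed subspace has the stochastic approximation property. This excludes $\mathcal C[0,1]$, $c_0$ and $L^p[0,1]$ for $p\neq2$.

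## 1. Introduction

Autoregressive models are a basic tool for forecasting a sequence of curves. Their theory in Hilbert and Banach spaces is set out in Bosq's monograph [1]. In a Hilbert space, the autocorrelation operator $\rho$ is usually estimated by solving the Yule–Walker equation on the leading empirical principal components. Hörmann and Kidziński [8] showed that, under fourth moments, the resulting predictor is consistent in probability with no condition on the eigenvalues. Minimax prediction is studied by Mas and Roche [14].

Less is known when the error is measured in a Banach norm. Bosq [1] treated $\mathcal C[0,1]$, and Rachedi and Mourid [17] gave sieve estimators for 2-summing and related operators. Labbas and Mourid [10] embedded an arbitrary separable Banach space $B$ in a Hilbert space $\widetilde H$ by Kuelbs' lemma [9], and obtained strong consistency in the weaker norm of $\widetilde H$. Ruiz-Medina and Álvarez-Liébana [18] studied the same component-wise estimator in the norm of $B$, under five assumptions. Their Assumption A3 asks that $\rho$ be the operator-norm limit of its projections onto the eigenvectors of the covariance operator in $\widetilde H$. It therefore ties $\rho$ to the unknown law of the innovations.

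These works give sufficient conditions for particular estimators. They leave open the underlying question: when can a reduction to finitely many components give consistent forecasts in an abstract Banach space? Theorem 1 below gives a necessary and sufficient condition on $\rho$ for each of three modes of convergence. For the whole space the answer is as follows.

| Consistency for all stable $\rho$ | Processes | Condition on $B$ |
|---|---|---|
| In probability | Stationary | Stochastic approximation property |
| Almost sure, randomization allowed | Compactly supported innovations, both stationary and started at zero | Randomized bounded approximation (Condition S below) |
| In mean square | Stationary | Bounded approximation property |

No assumption is made on the covariance operator, and second moments suffice. If $B$ has nontrivial type, the last two conditions coincide and randomization is unnecessary. If $B$ is isomorphic to the square of a Banach space, the second row also holds for stationary processes alone.

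Theorem 2 concerns estimators whose range lies in the span of the observations. The estimators of [10, 18] are of this kind, for every choice of Kuelbs norm and truncation level. Such an estimator can be consistent for all stationary processes only if $B$ has type $p$ for every $p<2$ and cotype $q$ for every $q>2$. The counterexamples have degenerate covariance. Thus $\mathcal C[0,1]$ admits a universally consistent finite-rank predictor, but no Kuelbs norm produces one.

The stochastic approximation property was studied by Fonf, Johnson, Pisier and Preiss [6], who proved that it equals the approximation property in spaces of nontrivial type. Seeking one rule that succeeds whenever any rule does is in the spirit of Hanneke [7]. Our lower bounds use rare atoms, a standard device in learning theory; see, e.g., [2]. Other borrowed arguments are credited where they occur.

Section 2 fixes the notation. Section 3 states the conditions and the lemmas, which are proved in Section 4. The main results are in Section 5. Section 6 separates the three conditions and shows that the initial value matters. Section 7 contains final comments.

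## 2. Preliminaries

Let $B\ne\{0\}$ be a real separable Banach space. Fix a sequence $(z_i)$ dense in its unit sphere and a sequence $(F_j)$ weak$^*$ dense in the unit ball of $B^*$. The letter $c$ denotes constants that may depend on the objects under study, but not on the running indices.

An operator $\rho\in\mathcal L(B)$ is *stable* if $\|\rho^{j_0}\|<1$ for some $j_0$. Then $\|\rho^j\|\le c\theta^j$ for some $\theta\in(0,1)$. We consider
$$X_n=\rho X_{n-1}+\varepsilon_n,$$
where the $\varepsilon_n$ are iid and centred, with law $\nu$ and $\mathrm E\|\varepsilon_0\|^2<\infty$. The process is either *stationary*, with $X_0=\sum_{j\ge0}\rho^j\varepsilon_{-j}$, or *started at zero*, with $X_0=0$. The two versions differ by a geometrically decaying term, so the ergodic averages used below have the same limits for both. Put $\mathcal F_t=\sigma(\varepsilon_s:s\le t)$.

Let $\mu$ be the stationary law, let $CF=\int F(x)x\,d\mu(x)$, and put
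$$B_X=\overline{\operatorname{span}}\{CF_j:j\ge1\}=\overline{\operatorname{span}}\bigcup_{j\ge0}\rho^j(\operatorname{supp}\nu).$$
The two spans agree because a functional $F$ annihilates either one exactly when $\int F^2d\mu=\sum_j\mathrm E\,F(\rho^j\varepsilon_0)^2=0$. Hence $B_X$ is $\rho$-invariant and almost surely contains every $X_n$.

In the stationary case, replacing the innovations up to time $k$ by independent copies gives a stationary process $X'$, independent of $\mathcal F_k$, with
$$X_t=X_t'+\rho^{t-k}(X_k-X_k'),\qquad t\ge k.\tag{1}$$

A *random finite-rank operator* is a map $Tx=\sum_{j=1}^{\kappa}g_j(x)y_j$, with $g_j\in B^*$ and $y_j\in B$, where $\kappa$, $y_j$ and $g_j(x)$ are measurable on a standard probability space. For $\eta>0$ put
$$\|T\|_\eta=\min\{\lambda\ge0:\ \Pr(\|Tx\|>\lambda\|x\|)\le\eta\ \text{ for every }x\in B\}.$$
The exceptional event may depend on $x$.

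A *finite-rank estimator* is a sequence $\widehat\rho_n$ of such operators that are measurable functions of $(X_0,\dots,X_{n-1},U)$, where $U$ is an independent uniform variable. It is *non-randomized* if it does not use $U$. It is *sample-spanned* if the $y_j$ lie in the span of $X_0,\dots,X_{n-1}$. Write
$$\Psi_n=\widehat\rho_n-\rho,\qquad e_n=\|\Psi_nX_n\|.$$
The estimator is *weakly*, *strongly* or *mean-square consistent* if $e_n\to0$ in probability, almost surely or in $L^2$, respectively. We often use
$$\max(\|x+y\|,\|x-y\|)\ge\|y\|,\qquad \|x+y\|^2+\|x-y\|^2\ge2\|y\|^2.\tag{2}$$

A space has the *approximation property* (AP) if its identity can be approximated by finite-rank operators uniformly on each compact set. We need four classical facts.

- **(K1)** For $1<p<\infty$, $p\ne2$, the space $\ell_p$ has a closed subspace without AP [3, 19]; see also [13, Theorem 2.d.6].
- **(K2)** (Grothendieck) If $Y$ fails AP, there are norm-null sequences $x_i\in Y$, $f_i\in Y^*$ and summable $\lambda_i>0$ such that $\sum_i\lambda_if_i(x_i)=1$ and $\sum_i\lambda_if_i(x)x_i=0$ for all $x\in Y$ [13, Theorem 1.e.4].
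- **(K3)** Let $B$ be infinite-dimensional, let $p(B)$ be the supremum of its types and $q(B)$ the infimum of its cotypes. Then $\ell_{p(B)}$ and $\ell_{q(B)}$ are finitely representable in $B$ [15].
- **(K4)** For every separable $Y$ there is a Banach space $Z$ such that $Z^{**}$ has a basis and $Z^{**}/Z\cong Y$ [12].

## 3. Main assumptions and preliminary results

The following conditions concern the operator $\rho$ only.

**Condition W.** For every Borel probability $\pi$ on $B$,
$$\inf_{T\text{ of finite rank}}\int\min(1,\|Tx-\rho x\|)\,d\pi(x)=0.$$

**Condition S.** There is $\lambda<\infty$ such that, for every finite $G\subset B$ and every $\eta>0$, some random finite-rank operator $T$ satisfies
$$\max_{x\in G}\|Tx-\rho x\|\le\eta\ \text{ a.s.},\qquad \|T\|_\eta\le\lambda.$$

**Condition M.** There are finite-rank operators $T_k$ with $T_kx\to\rho x$ for every $x\in B$.

**Remark 1.** By uniform boundedness, M is Condition S with non-random $T$. Condition S implies W: take for $G$ a fine net of a compact set of large measure and apply Fubini's theorem. In S it suffices that the first requirement hold with probability $1/2$, since conditioning on it at most doubles probabilities. The conditions make sense for operators between two spaces, and are preserved under composition on either side with bounded operators.

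For the identity, W is the *stochastic approximation property* and M is the *bounded approximation property*. By tightness, AP implies W. Assumption A3 of [18] implies M.

The estimators will be built from a Yule–Walker discrepancy. Choose increasing finite-dimensional subspaces $E_m$ with dense union, growing so slowly that $\|x\|\le2\max_{l\le m^{1/4}}|F_l(x)|$ on $E_m$. Put $d_m(x)=\operatorname{dist}(x,E_m)$. Then
$$\|x\|\le3d_m(x)+2\max_{l\le m^{1/4}}|F_l(x)|,\qquad x\in B.\tag{3}$$
For $m$ a power of two, define
$$C_mF=\frac1m\sum_{t=0}^{m-1}F(X_t)X_t,\quad D_mF=\frac1m\sum_{t=0}^{m-1}F(X_t)X_{t+1},\quad q_m=\frac1m\sum_{t=0}^{m-1}\|X_t\|\,d_m(X_{t+1}).$$
For $j\le m$, let $c_{m,j}$ and $b_{m,j}$ be the first points of a fixed dense sequence of $B$ within $1/m$ of $C_mF_j$ and $D_mF_j$. Let $\tau_m$ be $q_m+m^{-1/4}$ rounded up to a multiple of $1/m$, and put
$$\Delta_m(T)=\sum_{j\le m}2^{-j}\|b_{m,j}-Tc_{m,j}\|.$$
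The rounded statistics take countably many values, so any choice based on them is measurable.

The law of large numbers has no rate in a general Banach space. The first lemma shows that $\tau_m$ is an observable substitute for one.

**Lemma 1.** *For either initial value, $\tau_m\to0$ and $c_{m,j}\to CF_j$ almost surely. Moreover, $\Gamma=\sup_m\Delta_m(\rho)/\tau_m$ satisfies $\mathrm E\,\Gamma^2<\infty$.*

**Lemma 2.** *(i) Suppose that random finite-rank operators $T_n$ satisfy $T_nz_i\to\rho z_i$ in probability for every $i$, and $\sup_{n,i}\mathrm E\|T_nz_i\|<\infty$. Then M holds.*

*(ii) If $B$ has type $p>1$, then S implies M.*

In the next three lemmas $\rho$ is stable, and the estimator may depend on $\rho$.

**Lemma 3.** *If W fails, there are a compactly supported innovation law and $a>0$ such that, for the stationary process, every finite-rank estimator satisfies $\mathrm E\min(1,e_n)\ge a$ for all $n$.*

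**Lemma 4.** *If S fails, then for every finite-rank estimator there is a compactly supported innovation law, with injective covariance, for which it is not strongly consistent when the process is started at zero. If $\rho$ is nilpotent, the same holds for stationary processes.*

**Lemma 5.** *If M fails, then for every finite-rank estimator there is a stationary process, with injective covariance, for which it is not mean-square consistent.*

**Lemma 6.** *Let $1<p<\infty$, $p\ne2$, and let $\ell_p$ be finitely representable in $B$. Then there are a closed subspace $Y$ and an operator $\rho_0\in\mathcal L(Y)$ that fails W on $Y$. If $B$ contains a complemented copy of $\ell_p$ or $c_0$, then $\rho_0$ can be taken to be the restriction of a compact $\rho\in\mathcal L(B)$ with $\rho^2=0$.*

## 4. Proofs of the lemmas

### 4.1. Proof of Lemma 1

The ergodic theorem gives $C_mF_j\to CF_j$. It also gives $\limsup_m q_m\le\int\!\!\int\|x\|\,d_k(\rho x+y)\,d\mu(x)\,d\nu(y)$ for every $k$, and this bound tends to zero as $k\to\infty$.

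Put $N_{m,j}=D_mF_j-\rho C_mF_j=m^{-1}\sum_{t<m}F_j(X_t)\varepsilon_{t+1}$. Each $F_l(N_{m,j})$ is an average of martingale differences and has $L^2$ norm at most $cm^{-1/2}$. The maximum over $l\le m^{1/4}$ therefore has $L^2$ norm at most $cm^{-3/8}$.

Since $d_m$ is a seminorm,
$$d_m(N_{m,j})\le2q_m+\frac1m\sum_{t<m}\|X_t\|w_{t+1},\qquad w_{t+1}=d_m(\varepsilon_{t+1})-2d_m(\rho X_t+\varepsilon_{t+1}).$$
For fixed $x$ we have $d_m(\varepsilon_0)\le d_m(x+\varepsilon_0)+d_m(x)$, and Jensen's inequality gives $d_m(x)\le\mathrm E\,d_m(x+\varepsilon_0)$. Hence $\mathrm E(w_{t+1}\mid\mathcal F_t)\le0$. Also $w_{t+1}$ is 3-Lipschitz in $\varepsilon_{t+1}$, so its conditional variance is at most $9\,\mathrm E\|\varepsilon_0\|^2$. The last average is thus bounded above by a martingale average of $L^2$ norm at most $cm^{-1/2}$.

By (3), and allowing for rounding, $\Delta_m(\rho)\le6q_m+\zeta_m$ with $\zeta_m\ge0$ and $\|\zeta_m\|_{L^2}\le cm^{-3/8}$. Therefore $\Gamma\le6+\sum_m m^{1/4}\zeta_m$. The series converges in $L^2$ because $m$ runs over powers of two. ∎

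### 4.2. Proof of Lemma 2

(i) By Fatou's lemma, there is $\lambda$ with $\mathrm E\|T_nx\|\le\lambda\|x\|$ for all $n$ and $x$. Given $s$, choose $n$ and an event $\Omega_s$ of probability at least $1/2$ on which $\|T_nz_i-\rho z_i\|\le1/s$ for $i\le s$, and on which the quantities $\kappa,\|g_j\|,\|y_j\|$ defining $T_n$ are bounded.

The operator $x\mapsto\mathrm E(T_nx\mid\Omega_s)$ has norm at most $2\lambda$ and is within $1/s$ of $\rho$ at $z_1,\dots,z_s$. Approximating the $y_j$ in $L^1$ by simple functions shows that it is a norm limit of finite-rank operators. Letting $s\to\infty$ gives M.

(ii) We use Nikishin's exhaustion argument [16]. Let $T$ be as in S, with $\eta\le1/16$. Let $\sum_i\|x_i\|^p\le1$ and let $r_i$ be independent random signs. By (2),
$$\Pr\Big(\sup_i\|Tx_i\|>s_0\Big)\le2\Pr\Big(\Big\|T\sum_ir_ix_i\Big\|>s_0\Big)\le2\eta+2\Pr\Big(\lambda\Big\|\sum_ir_ix_i\Big\|>s_0\Big)\le\frac14$$
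for some $s_0$ that depends only on $\lambda$, $p$ and the type constant.

Call an event $A$ of positive probability *bad* if there is $x$ with $\|x\|^p\le\Pr(A)$ and $\|Tx\|>s_0$ on $A$. By the display, the union of a maximal disjoint family of bad events has probability at most $1/4$. Its complement $\Omega_0$ contains no bad event. For a unit vector $x$, considering $s_0x/u$ gives
$$\Pr(\Omega_0\cap\{\|Tx\|>u\})\le(s_0/u)^p,\qquad u>0.$$
Since $p>1$, it follows that $\mathrm E(\|Tx\|\mid\Omega_0)\le c$, uniformly in $G$ and $\eta$. Apply (i) to the conditioned operators. ∎

### 4.3. Proof of Lemma 3

Suppose that the infimum in W equals $4a>0$ for $\pi$. Condition $\pi$ on a compact set of measure at least $1-2a$ and multiply by a random sign. The resulting law $\nu$ is symmetric and compactly supported, and its infimum is at least $2a$. The innovation $\varepsilon_n$ is symmetric and independent of $(\Psi_n,X_{n-1})$. By (2),
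$$\mathrm E\min(1,e_n)\ge\tfrac12\,\mathrm E\min(1,\|\Psi_n\varepsilon_n\|)\ge a.\qquad∎$$

### 4.4. Proof of Lemma 4

In both cases there is $q\ge0$ such that $X_0,\dots,X_n$ are fixed functions of $\varepsilon_{1-q},\dots,\varepsilon_n$. Let $\mathcal N$ be the class of symmetric laws that are carried by a sequence tending to zero and whose atoms span a dense subspace. Suppose that the estimator is strongly consistent for every law in $\mathcal N$.

If $x$ is an atom of $\nu\in\mathcal N$, then (2) gives $\Pr(e_n>\delta)\ge\nu(\{x\})\Pr(\|\Psi_nx\|>\delta)$. Hence
$$\Psi_nx\to0\ \text{ in probability, for every atom }x.\tag{4}$$

*Claim.* Given $\nu\in\mathcal N$, $N\ge1$ and $r,\gamma\in(0,1)$, there are $N'>N$ and $\nu'=(1-t)\nu+t\pi$ such that
$$\Pr\nolimits_{\nu'}\Big(\max_{N<n\le N'}e_n>1\Big)>1-\gamma.\tag{5}$$
Here $0<t<\gamma$, and $\pi$ is symmetric and finitely supported in the ball of radius $r$.

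Since S fails for $\lambda=\|\rho\|+1/r$, there are a finite set $G$ and $\eta>0$ with the following property.

> $(*)$ If a random finite-rank $T$ satisfies $\max_{x\in G}\|Tx-\rho x\|\le\eta$ a.s., then $\Pr(\|Ty-\rho y\|>1)>\eta$ for some $y$ with $\|y\|=r$.

Let $\mathcal P\subset\mathcal N$ consist of the laws $\nu'$ of the stated form that charge a nonzero multiple of each point of $G$. Let $s$ be the supremum of the probability in (5) over $\nu'\in\mathcal P$ and $N'>N$. It suffices to show that $s=1$. Suppose that $s<1$.

Fix $\nu'\in\mathcal P$ and $N'$. Run the process with law $\nu'$, and mark its quantities with primes. Let $A$ be the event in (5) and put $a=\Pr(A)$. Independently, select each index $n>-q$ with probability $p$, and let $\tau$ be the first selected index. Put
$$H=A^c\cap\{\tau>N'\}\cap\Big\{\max_{x\in G}\|\Psi'_\tau x\|\le\eta\Big\}.$$
By (4), $\Pr(H)\to1-a>0$ as $p\to0$. Apply $(*)$ to $\widehat\rho\,'_\tau$ conditioned on $H$, and obtain a vector $y$.

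Now replace the innovation at each selected index by $\pm y$, with independent signs. The new innovation law is $(1-p)\nu'+p(\delta_y+\delta_{-y})/2$, which lies in $\mathcal P$ for small $p$. Nothing changes before time $\tau$, and $e_\tau=\|\Psi'_\tau(\rho X'_{\tau-1}\pm y)\|$. By (2),
$$s\ge\Pr(e_n>1\text{ for some }n>N)\ge\Pr(A\cap\{\tau>N'\})+\tfrac12\eta\Pr(H).$$
Let $p\to0$, and then let $a\to s$. This gives $s\ge s+\eta(1-s)/2$, a contradiction. The claim is proved.

Start from any $\nu_0\in\mathcal N$ and $N_0=1$. Obtain $(\nu_k,N_k)$ from $(\nu_{k-1},N_{k-1})$ by the claim, with $r=2^{-k}$ and $\gamma=2^{-k}/(N_{k-1}+q)$. The laws $\nu_k$ converge in total variation to a law $\nu$ that dominates a positive multiple of $\nu_0$, and $\nu\in\mathcal N$.

The distance from $\nu_k$ to $\nu$ is at most $2^{-k}/(N_k+q)$. The $k$th event (5) involves $N_k+q$ innovations, so under $\nu$ it has probability at least $1-2^{1-k}$. By the Borel–Cantelli lemma, almost surely $e_n>1$ infinitely often. This contradicts strong consistency for $\nu$. ∎

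### 4.5. Proof of Lemma 5

A stationary $X_0$ depends on infinitely many innovations, so a rare perturbation might be visible in it. We hide the perturbation behind the Gaussian vector
$$\Xi=\sum_{i\ge1}\sum_{j\ge0}2^{-i}\theta^{-j/2}\gamma_{ij}\,\rho^jz_i,$$
where the $\gamma_{ij}$ are independent standard normal variables. The series converges absolutely in $L^2$. Translating $\Xi$ by $\sum_j\alpha_j\rho^jz_i$ amounts to translating the $\gamma_{ij}$, and changes its law by at most $2^i\sum_j\theta^{j/2}|\alpha_j|$ in total variation.

Consider the laws of $\Xi+V$, with $V$ independent, centred and square-integrable. They have injective covariance. Suppose that the estimator is mean-square consistent for all of them, and let $\nu$ be one.

The vector $X_n$ contains a copy of $2^{-i}\gamma_{i0}z_i$ that is independent of $\Psi_n$ and of the rest of $X_n$. By (2), $\mathrm E_\nu\|\Psi_nz_i\|^2\le4^i\,\mathrm E_\nu e_n^2\to0$. Since M fails, Lemma 2(i), applied to subsequences, gives
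$$\sup_i\mathrm E_\nu\|\Psi_nz_i\|^2\to\infty.\tag{6}$$

Fix $n$, $i$ and $\delta>0$. Form $\nu_p$ by adding to the innovation an independent term $\delta p^{-1/2}\sigma z_i$, where $\sigma=\pm1$ with probability $p/2$ each and $\sigma=0$ otherwise. This term has $L^2$ norm $\delta$, and it translates $X_0$ by $\delta p^{-1/2}\sum_j\sigma_{-j}\rho^jz_i$. Hence the law of $(X_0,\dots,X_n)$ changes in total variation by at most
$$np+2^i\delta\sqrt p/(1-\sqrt\theta).\tag{7}$$
By (2), $\mathrm E_{\nu_p}e_n^2\ge\delta^2\mathrm E_{\nu_p}\|\Psi_nz_i\|^2$. Expectations of nonnegative functions are lower semicontinuous in total variation, so
$$\liminf_{p\to0}\mathrm E_{\nu_p}e_n^2\ge\delta^2\,\mathrm E_\nu\|\Psi_nz_i\|^2.\tag{8}$$

Start from the law of $\Xi$ and perturb it repeatedly, with $\delta=2^{-k}$ at step $k$. By (6) and (8), we can choose $n_k>n_{k-1}$, $i$ and $p$ so that the new law satisfies $\mathrm E\min(b_k,e_{n_k}^2)>2$ for some finite $b_k$. By (7), we can also require that step $k$ change the law of $(X_0,\dots,X_{n_j})$ by at most $2^{-k}/b_j$, for each $j<k$.

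The innovations converge in $L^2$ to a vector of the form $\Xi+V$, and the finite-dimensional laws of the process converge in total variation. For the limit, $\mathrm E\,e_{n_k}^2\ge1$ for every $k$, a contradiction. ∎

### 4.6. Proof of Lemma 6

Apply (K2) to a subspace of $\ell_p$ given by (K1), and extend the $f_i$ to $\ell_p$ with the same norms. Both sequences are relatively compact. We can therefore split the coordinates into consecutive finite blocks, with projections $P_k$, so that
$$\sup_i\big(\|P_kx_i\|+\|P_k^*f_i\|\big)\le c\,4^{-k}.$$

The space $\ell_p$ is finitely representable in every finite-codimensional subspace of $B$. Mazur's construction of basic sequences then gives embeddings $\iota_k,\iota'_k:P_k\ell_p\to B$, with uniformly bounded norms and inverses, whose ranges form a finite-dimensional decomposition of their closed span $V$. Define $\rho_0\in\mathcal L(V)$ and $g_i\in V^*$ by
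$$\rho_0\iota_k=2^{-k}\iota_k',\qquad\rho_0\iota_k'=0,\qquad g_i\iota_k=0,\qquad g_i\iota'_k=2^kf_i|_{P_k\ell_p}.$$
The $g_i$ are uniformly bounded. Put $a_i=\sum_k\iota_kP_kx_i$, and let $Y$ be the closed span of all the $a_i$ and $\rho_0a_i$. It is $\rho_0$-invariant.

We have $g_i(a_j)=0$ and $g_i(\rho_0a_j)=f_i(x_j)$. By (K2), $\sum_i\lambda_ig_i(y)a_i=0$ for all $y\in Y$. Hence every finite-rank $T$ on $Y$ satisfies $\sum_i\lambda_ig_i((\rho_0-T)a_i)=1$. Fix $1<r<\min(p,2)$. Hölder's inequality gives $c_1>0$, independent of $T$, with
$$\sum_i\lambda_i\|(\rho_0-T)a_i\|^r\ge c_1.\tag{9}$$

We pass to convergence in measure by means of stable variables; compare [6]. Let $\vartheta_i$ be iid symmetric $r$-stable, and put $\xi=\sum_i\lambda_i^{1/r}\vartheta_ia_i$. The space $\ell_p$ has stable type $r$, that is, $\mathrm E\|\sum\vartheta_iv_i\|\le c(\sum\|v_i\|^r)^{1/r}$ [11, Chapter 9]. Applying this in each block and summing shows that the series for $\xi$ converges in $L^1$.

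There is $c_2>0$ with $\Pr(|\vartheta_1|>u)\ge c_2\min(1,u^{-r})$. Lévy's inequality and (9) give
$$2\Pr(\|(\rho_0-T)\xi\|>1)\ge\Pr\Big(\sup_i\lambda_i^{1/r}|\vartheta_i|\,\|(\rho_0-T)a_i\|>1\Big)\ge1-e^{-c_2\min(1,c_1)}.$$
Thus $\rho_0$ fails W on $Y$.

In $\ell_p$, take the ranges of the $\iota_k,\iota_k'$ to be disjoint coordinate blocks. In $c_0$, place them inside disjoint finite coordinate blocks and extend each $\iota_k'\iota_k^{-1}$ coordinatewise by the Hahn–Banach theorem. In both cases $\rho_0$ extends to a compact operator of square zero. Composing with a projection extends it to $B$. ∎

## 5. ARB(1) prediction: Necessary and sufficient conditions for consistency

For $n\ge4$, let $m$ be the largest power of two not exceeding $n/2$. For each value of the rounded statistics, fix the following objects, each minimizing its criterion to within $\tau_m$.

- $\bar\rho_n$ minimizes $\Delta_m(T)+\tau_m\|T\|$ over $\mathcal L(B)$.
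- $\widehat\rho^{\,M}_n$ minimizes the same criterion over finite-rank $T$ with $\|T\|\le m$.
- $\widehat\rho^{\,S}_n$ minimizes $\operatorname{ess\,sup}\Delta_m(T)+\tau_m\|T\|_{m^{-2}}$ over random finite-rank $T$, and is realized as a function of $U$.

Let $\mathcal R_k$ be the finite family of operators $x\mapsto\sum_{l,i\le k}a_{li}F_l(x)z_i$, indexed by coefficients with $k!\,a_{li}\in\mathbb Z$ and $|a_{li}|\le k$. Every finite-rank operator is a pointwise limit of a sequence from $\bigcup_k\mathcal R_k$. Choose $k=k(m)\le m/2$ tending to infinity so slowly that $k^3|\mathcal R_k|=o(\sqrt m)$. Let $\widehat\rho^{\,W}_n$ be the first minimizer over $\mathcal R_k$ of
$$\widehat L(T)=\frac2m\sum_{m/2<t\le m}\min(1,\|TX_t-\bar\rho_nX_t\|).$$

These rules depend on $B$ only. The estimators $\widehat\rho^{\,W}$ and $\widehat\rho^{\,M}$ are non-randomized.

**Theorem 1.** *Let $\rho$ be a stable operator on a real separable Banach space.*

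*(i) If W holds, $\widehat\rho^{\,W}$ is weakly consistent for every stationary process with operator $\rho$. If W fails, no finite-rank estimator has this property.*

*(ii) If S holds, $\widehat\rho^{\,S}$ is strongly consistent for every compactly supported innovation law and both initial values. If S fails, no finite-rank estimator has this property. For nilpotent $\rho$, the same is true when only stationary processes are considered.*

*(iii) If M holds, $\widehat\rho^{\,M}$ is mean-square consistent for every stationary process with operator $\rho$. If M fails, no finite-rank estimator has this property. Under M, the estimator $\widehat\rho^{\,M}$ also has the property in (ii).*

*Proof.* The negative statements are Lemmas 3–5. We prove the positive ones.

*A common bound.* Under S, or under M with $m\ge\lambda$, there is an admissible $T$ with $\Delta_m(T)\le\Delta_m(\rho)+\tau_m$ and penalty at most $\lambda\tau_m$. For $\bar\rho_n$, take $T=\rho$ and $\lambda=\|\rho\|$. In each case the selected criterion is at most $\Gamma'\tau_m$, where $\Gamma'=\Gamma+\lambda+2\in L^2$. Under the respective conditions,
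$$\|\bar\rho_n\|\le\Gamma',\qquad\|\widehat\rho_n^{\,M}\|\le\Gamma',\qquad\|\widehat\rho_n^{\,S}\|_{m^{-2}}\le\Gamma',\tag{10}$$
the last quantity being computed conditionally on the process. The second bound is trivial when $m<\lambda$.

If $T_n$ denotes any of these three operators, then for each $j$, almost surely,
$$\|(T_n-\rho)c_{m,j}\|\le2^j\{\Delta_m(T_n)+\Delta_m(\rho)\}\to0.\tag{11}$$
Since $c_{m,j}\to CF_j$, it follows that almost surely $\bar\rho_n\to\rho$ uniformly on compact subsets of $B_X$. Under M, the same holds for $\widehat\rho_n^{\,M}$.

*Strong consistency.* If $\nu$ has compact support, all $X_n$ lie in the compact set
$$K=\Big\{\sum_{j\ge0}\rho^jx_j:\ x_j\in\operatorname{supp}\nu\cup\{0\}\Big\}\subset B_X.$$
Given $\delta>0$, choose a finite $\delta$-net $y_1,\dots,y_s$ for $K$ in the span of the $CF_j$. Obtain $y_{m,i}$ from $y_i$ by replacing each $CF_j$ with $c_{m,j}$. Then $y_{m,i}\to y_i$, and $(\widehat\rho_n^{\,S}-\rho)y_{m,i}\to0$ by (11).

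Since $U$ is independent of the process, (10) gives
$$\Pr\big(\|\widehat\rho_n^{\,S}(X_n-y_{m,i})\|>\Gamma'\|X_n-y_{m,i}\|\big)\le m^{-2}\le16n^{-2}.$$
Almost surely, only finitely many of these events occur. Taking for each $n$ the $y_i$ nearest to $X_n$, we obtain $\limsup e_n\le(\Gamma'+\|\rho\|)\delta$. Let $\delta\to0$. The same argument, without exceptional events, applies to $\widehat\rho^{\,M}$ under M.

*Mean-square consistency.* Let $\Psi_n=\widehat\rho_n^{\,M}-\rho$, which is $\mathcal F_m$-measurable. By (1) with $k=m$,
$$\|e_n\|_{L^2}\le\Big(\mathrm E\int\|\Psi_nx\|^2d\mu(x)\Big)^{1/2}+c(m+\|\rho\|)\theta^{n/2}.$$
The integrand tends to zero on $B_X$ and is dominated by $(\Gamma'+\|\rho\|)^2\|x\|^2$. Hence both terms tend to zero.

*Weak consistency.* Put $\ell_T(x)=\min(1,\|Tx-\rho x\|)$ and $L(T)=\int\ell_T\,d\mu$. For $T\in\mathcal R_k$, the function $\ell_T$ is Lipschitz with constant $\Lambda=\|\rho\|+k^2\sum_{i\le k}\|z_i\|$. In the estimates below we use only that $z_1,\dots,z_k$ are $\mathcal F_k$-measurable and that $\|\Lambda\|_{L^2}\le ck^3$.

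Replacing $\bar\rho_n$ by $\rho$ changes $\widehat L(T)$ by at most $2m^{-1}\sum_{t\le m}\|(\bar\rho_n-\rho)X_t\|$. For any compact $K\subset B_X$, the ergodic theorem bounds the upper limit of this quantity by $2(\Gamma'+\|\rho\|)\int_{K^c}\|x\|\,d\mu$. It therefore tends to zero almost surely.

Now condition the average $2m^{-1}\sum_{m/2<t\le m}\ell_T(X_t)$ on $\mathcal F_k$. By (1), its conditional mean is within $c\Lambda(1+\|X_k\|)/m$ of $L(T)$. Changing one later innovation by $v$ changes the average by at most $c\Lambda\|v\|/m$. By the Efron–Stein inequality, its conditional variance is at most $c\Lambda^2/m$. Summing over $\mathcal R_k$, the expected maximal deviation is at most $ck^3|\mathcal R_k|m^{-1/2}$, which tends to zero. Hence
$$L(\widehat\rho_n^{\,W})\le\min_{T\in\mathcal R_k}L(T)+o_P(1).\tag{12}$$
Under W the minimum tends to zero. Finally, (1) gives $\mathrm E\min(1,e_n)\le\mathrm E\,L(\widehat\rho_n^{\,W})+ck^3\theta^{n/2}\to0$. ∎

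**Corollary 1.** *There is a finite-rank estimator that, for all stable $\rho$ on $B$, is*

*(i) weakly consistent for all stationary processes if and only if $B$ has the stochastic approximation property;*

*(ii) strongly consistent for all compactly supported innovation laws and both initial values if and only if the identity of $B$ satisfies S;*

*(iii) mean-square consistent for all stationary processes if and only if $B$ has the bounded approximation property.*

*If $B\cong Y\oplus Y$, then (ii) also holds for stationary processes alone. If $B$ has type $p>1$, the condition in (i) is AP, the condition in (ii) is the bounded approximation property, and no randomization is needed.*

*Proof.* Each condition passes from the identity to every $\rho$. For the converses, take $\rho=I/2$. On $Y\oplus Y$, take the nilpotent operator $\rho(y_1,y_2)=(0,y_1)$. If it satisfies S, so does the identity of $Y$, and hence that of $Y\oplus Y$. The last sentence follows from [6] and Lemma 2(ii). ∎

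In particular, in every space with a Schauder basis, the single non-randomized estimator $\widehat\rho^{\,M}$ has all three properties. Sample-spanned estimators are much more restricted.

**Theorem 2.** *(i) There is a sample-spanned estimator that is weakly consistent for every stationary ARB(1) process in $B$, including those with degenerate covariance, if and only if every closed subspace of $B$ has the stochastic approximation property.*

*(ii) Let $B$ be infinite-dimensional with $p(B)<2$ or $q(B)>2$. Then there are a stationary process with compactly supported innovations and $a>0$ such that every sample-spanned estimator satisfies $\mathrm E\min(1,e_n)\ge a$ for all $n$.*

*(iii) If $B$ contains a complemented copy of $c_0$, or of $\ell_p$ with $1<p<\infty$ and $p\ne2$, the operator in (ii) can be taken compact.*

*Proof.* Suppose that a closed subspace $Y$ is invariant under a stable $\rho$, and that $\rho|_Y$ fails W on $Y$. Lemma 3 provides a process that stays in $Y$. Any sample-spanned estimator restricts to a finite-rank estimator on $Y$, so it obeys the bound of Lemma 3. Taking $\rho=I/2$ proves necessity in (i).

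Under the hypothesis of (ii), some $\ell_p$ with $1<p<\infty$, $p\ne2$, is finitely representable in $B$. This follows from (K3), because $\ell_{3/2}$ is finitely representable in both $\ell_1$ and $\ell_\infty$. The subspace $Y$ of Lemma 6 carries an operator that fails W, so its identity fails W. This proves (ii). The operator $\rho$ of Lemma 6 gives (iii).

For sufficiency in (i), define $\mathcal R_k$ with $X_i$ in place of $z_i$. The estimator $\widehat\rho^{\,W}$ becomes sample-spanned, and the proof of (12) is unchanged. Since $C_mF_j\to CF_j$, the vectors $X_1,X_2,\dots$ almost surely span a dense subspace of $B_X$. By hypothesis and the Hahn–Banach theorem, $\rho$ is a limit in $\mu$-measure of finite-rank operators from $B$ into $B_X$. The minimum in (12) therefore tends to zero almost surely, and the proof ends as before. ∎

## 6. Examples: Sharpness of the conditions

### 6.1. Weak consistency without strong consistency

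We adapt the renorming idea of Figiel and Johnson [5] to obtain a space with AP whose identity fails S.

Let $Y\subset\ell_4$ fail AP. Take $Z$ from (K4), put $V=Z^{**}$, and let $Q:V\to Y$ be a surjection with kernel $Z$. The dual $V^*=Z^*\oplus Q^*Y^*$ is separable. Since $Y$ is reflexive, this decomposition gives a bounded $L:Y\to V^{**}$ with $Q^{**}L=I$. Let $V_k$ be $V$ with the norm $|x|_k=\|Qx\|+\|x\|/k$, and let $B$ be the $\ell_2$-sum of the $V_k$. Each $V_k$ has a basis, so $B$ has AP.

Suppose that the identity of $B$ satisfies S with constant $\lambda$. Then so does that of every $V_k$. Take $y_i=Qx_i$ for $i\le s$, and $0<\eta\le1/(2s)$. Choose $k$ with $|Ly_i-x_i|_k=\|Ly_i-x_i\|/k\le\eta$ for all $i$. Let $T$ be given by S on $V_k$ for $\{x_1,\dots,x_s\}$ and $\eta$.

Every $w\in V_k^{**}$ is the weak$^*$ limit of a sequence in $V_k$ with norms at most $|w|_k$. Since $T$ has finite rank, Fatou's lemma gives $\|T^{**}\|_\eta\le\lambda$. Put $T'=QT^{**}L$. Then $\|T'\|_\eta\le\lambda(1+\|L\|)$, and with probability at least $1/2$,
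$$\|T'y_i-y_i\|\le|T^{**}(Ly_i-x_i)|_k+|Tx_i-x_i|_k\le(\lambda+1)\eta,\qquad i\le s.$$
So the identity of $Y$ satisfies S. By Lemma 2(ii) it satisfies M, which is impossible because $Y$ fails AP. Hence $\rho=I/2$ on $B$ satisfies W but not S.

### 6.2. Strong consistency without mean-square consistency

We construct a compact operator $J:Z\to Y$ that satisfies S but not M. Then $\rho(z,y)=(0,Jz)$ is a compact nilpotent operator on $Z\oplus Y$ with the same properties. The trace argument is that of Enflo [4] and Davie [3].

Put $L_k=2^{8^{k+1}}$ for $k\ge1$. Take disjoint sets $A_k$ with $L_k^5$ elements, and let $\mathbb G_k$ be an $\mathbb F_2$-vector space with $L_k^{81}$ elements. Let $I$ be the disjoint union of the sets $I_k=\{1,\dots,L_k\}\times\mathbb G_k$, and put $I_0=\emptyset$. For $t=(b,g)\in I_k$, define a vector supported on $A_k\cup A_{k+1}$ by
$$v_t(a)=\sigma_{k,b,a}(-1)^{g\cdot\gamma_{k,a}}.$$
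The signs $\sigma_{k,b,a}$ and the points $\gamma_{k,a}\in\mathbb G_k$ can be chosen so that, with $\operatorname{av}$ denoting an average,
$$\operatorname{av}_g v_{(b,g)}(a)v_{(b,g)}(a')=\mathbf 1_{a=a'}\qquad(b\le L_k;\ a,a'\in A_k\cup A_{k+1}),\tag{13}$$
$$|\operatorname{av}_{a\in A_k}v_s(a)v_t(a)|\le L_k^{-2}\qquad(s\ne t\text{ in }I_{k-1}\cup I_k).\tag{14}$$
Indeed, choose them independently and uniformly. Then (13) fails only if two of the $\gamma_{k,a}$ coincide, which has probability at most $2/L_k$. The products in (14) are independent signs, so by Hoeffding's inequality (14) fails with probability at most $4L_k^{164}e^{-L_k/2}$. These probabilities sum to less than one.

For $t\in I_k$, let $v_t'$ and $v_t''$ be the parts of $v_t$ on $A_k$ and $A_{k+1}$, and put $u_t=v_t'/|A_k|-v_t''/|A_{k+1}|$. Let $Y$ be the completion of the finitely supported vectors under
$$\|y\|=\sup_k2^k\max_{t\in I_k}|\langle u_t,y\rangle|.$$
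By (13), the coordinates $y(a)$ are continuous. Since $\langle u_t,v_t\rangle=0$, (14) gives $\|v_t\|\le2^{k+1}L_k^{-2}$ for $t\in I_k$.

Let $\delta_t$ be the unit vectors of $\ell_1(I)$, and put $w_{k,a}=\operatorname{av}_{t\in I_k}v_t(a)\delta_t$ for $a\in A_k\cup A_{k+1}$. Let $Z$ be the quotient of $\ell_1(I)$ by the closed span of the differences $w_{k,a}-w_{k+1,a}$, $a\in A_{k+1}$. By (13), the map $\delta_t\mapsto v_t$ sends $w_{k,a}$ to the unit vector at $a$. It therefore induces a compact operator $J:Z\to Y$.

*M fails.* For $T:Z\to Y$, put $\beta_k(T)=\operatorname{av}_{a\in A_k}(Tw_{k,a})(a)$. Then
$$|\beta_k(T)-\beta_{k+1}(T)|=|\operatorname{av}_{t\in I_k}\langle u_t,T\delta_t\rangle|\le2^{-k}\|T\|.$$
The functionals $\beta_k$ are thus uniformly bounded. Finitely supported vectors are dense in $Y$, so $\beta_k(T)\to0$ for finite-rank $T$, and hence $|\beta_k(T)|\le2^{1-k}\|T\|$. Under M we would get $|\beta_k(J)|\le c\,2^{-k}$. But $\beta_k(J)=1$ for all $k$.

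*S holds.* Fix $k$, put $h=\sum_{j\le L_k}1/j$, and let $\xi_b=L_k/(h\,\pi(b))$, where $\pi$ is a uniform random permutation of $\{1,\dots,L_k\}$. Then
$$\operatorname{av}_b\xi_b=1,\qquad\xi_b\le L_k,\qquad\Pr(\xi_b>u)\le1/(hu).$$
Define $T\delta_t=v_t$ on $I_1\cup\dots\cup I_{k-1}$, $T\delta_t=\xi_bv_t'$ for $t=(b,g)\in I_k$, and $T\delta_t=0$ otherwise. By (13), $Tw_{j,a}$ is the unit vector at $a$ if $a\in A_1\cup\dots\cup A_k$, and zero otherwise. So $T$ is a random finite-rank operator on $Z$. For $\|\alpha\|_{\ell_1}\le1$, (14) gives
$$\|(T-J)\alpha\|\le2^{k+1}L_k^{-2}+2^kL_k^{-1}+2^k\max_{(b,g)\in I_k}\xi_b|\alpha_{(b,g)}|.$$
By a union bound, the maximum exceeds $1/(h\eta)$ with probability at most $\eta$. Since $2^k/h\to0$, we have $\|T-J\|_\eta\to0$ as $k\to\infty$, for every $\eta>0$. By Remark 1, $J$ satisfies S.

### 6.3. The initial value matters

Let $B$ have AP and let $\rho=I/2$. We show that some finite-rank estimator is strongly consistent for every *stationary* process with this operator and compactly supported innovations. In the space of Section 6.1, Condition S fails. Hence the zero initial value cannot be dropped from Theorem 1(ii) for general $\rho$.

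Let $\|\varepsilon_0\|\le b$. Let $k_s$ be the least $k$ with $\mathrm E\,d_k(\varepsilon_0)\le s^{-4}$, and let $\kappa_s$ be the least $k$ with $d_k(X_0)\le2^{-s^7}$. We claim that almost surely $\kappa_s\ge k_s$ for all large $s$.

Assume $k_s>1$ and put $d=d_{k_s-1}$. By Jensen's inequality, two independent innovations satisfy $\mathrm E\,d(\varepsilon-\varepsilon')>s^{-4}$. So $d(\varepsilon-\varepsilon')>s^{-4}/2$ with probability at least $s^{-4}/(4b)$; call such a pair separated. For the $s^5$ lags $j=s,2s,\dots,s^6$, generate $\varepsilon_{-j}$ by drawing a pair and selecting one member with a fair coin. Let $N$ be the number of separated pairs.

Condition on everything except the coins of the separated pairs. If two outcomes of these coins first differ at lag $j$, the corresponding values of $X_0$ are at $d$-distance at least
$$2^{-j}(s^{-4}/2-4b\,2^{-s})>2\cdot2^{-s^7}$$
for large $s$. Hence $\Pr(\kappa_s<k_s)\le\mathrm E\,2^{-N}\le e^{-s/(8b)}$, and the claim follows.

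Markov's inequality gives $\Pr(d_{k_s}(X_n)>1/s)\le2s^{-3}$, which is summable over the pairs $s\ge n$. So, almost surely, for all large $n$,
$$X_n\in K_n=\{x:\ \|x\|\le n,\ d_{\kappa_s}(x)\le1/s\text{ for all }s\ge n\}.$$
The set $K_n$ is compact and is determined by $X_0$. By AP, some $T\in\bigcup_k\mathcal R_k$ satisfies $\sup_{K_n}\|Tx-\rho x\|<1/n$. Let $\widehat\rho_n$ be the first one. This choice is measurable because, by compactness, the strict inequality already follows from finitely many of the constraints defining $K_n$. Then $e_n<1/n$ for all large $n$.

## 7. Final comments

The empirical eigenvectors used in [10, 18] lie in the span of the observations. Theorem 2 therefore applies to those estimators even when the Kuelbs norm and the truncation level are chosen from the data. It covers the closed span of the wavelet basis in the space $B^0_{\infty,\infty}$ of [18], which is a copy of $c_0$. In that space, no such choice is consistent for all processes with compact $\rho$ and bounded innovations. The estimator $\widehat\rho^{\,M}$ is mean-square consistent there for every stationary ARB(1) process.

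The results concern prediction. They give neither operator-norm consistency nor rates, and the estimators are not designed for efficient computation. The almost sure statements require compact support, which is stronger than the boundedness assumed in [18]. We do not know whether randomization can be removed from Theorem 1(ii) when S holds and M fails.

## References

1. D. Bosq, *Linear Processes in Function Spaces*, Springer, New York, 2000.
2. O. Bousquet, S. Hanneke, S. Moran, R. van Handel, A. Yehudayoff, A theory of universal learning, arXiv:2011.04483.
3. A.M. Davie, The approximation problem for Banach spaces, Bull. London Math. Soc. 5 (1973) 261–266.
4. P. Enflo, A counterexample to the approximation problem in Banach spaces, Acta Math. 130 (1973) 309–317.
5. T. Figiel, W.B. Johnson, The approximation property does not imply the bounded approximation property, Proc. Amer. Math. Soc. 41 (1973) 197–200.
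6. V.P. Fonf, W.B. Johnson, G. Pisier, D. Preiss, Stochastic approximation properties in Banach spaces, Studia Math. 159 (2003) 103–119.
7. S. Hanneke, Learning whenever learning is possible: Universal learning under general stochastic processes, J. Mach. Learn. Res. 22 (2021).
8. S. Hörmann, Ł. Kidziński, A note on estimation in Hilbertian linear models, Scand. J. Stat. 42 (2015) 43–62.
9. J. Kuelbs, Gaussian measures on a Banach space, J. Funct. Anal. 5 (1970) 354–367.
10. A. Labbas, T. Mourid, Estimation et prévision d'un processus autorégressif Banach, C. R. Acad. Sci. Paris, Ser. I 335 (2002) 767–772.
11. M. Ledoux, M. Talagrand, *Probability in Banach Spaces*, Springer, Berlin, 1991.
12. J. Lindenstrauss, On James's paper "Separable conjugate spaces", Israel J. Math. 9 (1971) 279–284.
13. J. Lindenstrauss, L. Tzafriri, *Classical Banach Spaces I*, Springer, Berlin, 1977.
14. A. Mas, A. Roche, Minimax prediction in the functional autoregressive model, arXiv:2607.04823.
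15. B. Maurey, G. Pisier, Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach, Studia Math. 58 (1976) 45–90.
16. E.M. Nikishin, Resonance theorems and superlinear operators, Russian Math. Surveys 25 (6) (1970) 125–187.
17. F. Rachedi, T. Mourid, Estimateur crible de l'opérateur d'un processus ARB(1), C. R. Acad. Sci. Paris, Ser. I 336 (2003) 605–610.
18. M.D. Ruiz-Medina, J. Álvarez-Liébana, Strongly consistent autoregressive predictors in abstract Banach spaces, J. Multivariate Anal. 170 (2019) 186–201.
19. A. Szankowski, Subspaces without the approximation property, Israel J. Math. 30 (1978) 123–129.
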